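# On the Power of Adaptive Membership Queries in Agnostic Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Feldman (2009) showed that membership queries help in agnostic learning over the uniform distribution, provided that one-way functions exist. His learner can choose all of its queries before seeing any answer. We ask whether an agnostic learner ever has to choose its queries adaptively and, if so, how many rounds of queries it can need.

We show that every round counts. Assuming one-way functions, for every polynomial $r$ we construct a concept class that is agnostically learnable to any accuracy with $r+1$ rounds of membership queries, but is not even weakly PAC learnable with $r$ rounds. For learners with polynomial advice we obtain a hierarchy from the weakest possible assumption: either all polynomial-size circuits are agnostically learnable in one round, or $r+1$ rounds are strictly stronger than $r$ rounds for every $r$.

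**Keywords:** agnostic learning, membership query, adaptivity, hierarchy, separation

## 1. Introduction

An agnostic learner (Haussler, 1992; Kearns et al., 1994) receives arbitrarily labeled examples and must predict almost as well as the best concept in a given class. Feldman (2009) determined when membership queries can make this easier. They cannot when the learner has to handle every distribution over the domain. Over the uniform distribution they can, assuming that one-way functions exist. Later work showed that queries help for Gaussian halfspaces (Diakonikolas et al., 2024) and limited their usefulness in testable learning (Lange and Qiao, 2026).

A membership oracle offers two things that random examples do not. The learner can ask about *correlated* points, and it can ask about points that *depend on earlier answers*. The standard agnostic algorithms for the uniform distribution need only the first. The algorithm of Goldreich and Levin (1989) for parities can be run non-adaptively (see Feldman, 2007), and hence so can the learner in Feldman's separation. Decision trees (Gopalan et al., 2008) can be learned by boosting a parity learner in a way that changes only the labels (Kalai and Kanade, 2009; Feldman, 2010), so one round suffices for them too. The recent agnostic learners of Gheorghiu (2027) for DNF formulas and constant-depth circuits are also non-adaptive.

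There is a reason to suspect that this is a general phenomenon. The usual way to force adaptivity is to let one answer point to the place where the next useful answer is stored. In the agnostic model the labels in that place can be erased at almost no cost.

### 1.1 Our Contribution

We ask how the power of agnostic learning depends on the number of rounds of membership queries. We are not aware of earlier work on this question, or of a previous proof that adaptivity helps polynomial-time agnostic learning at all. We give two results.

The first is a strict hierarchy based on one-way functions (see Th. 4). For every polynomial $r$ there is a class that is agnostically learnable over the uniform distribution in $r+1$ rounds, while $r$ rounds of polynomially many queries give no noticeable advantage over guessing, even without noise. A variant of the class is PAC learnable with no queries, yet needs exactly $r+1$ rounds to be learned agnostically (Cor. 11). Thus adversarial noise can itself create the need for interaction. Our learner works for every accuracy $\varepsilon$. As a by-product, the case $r=0$ is Feldman's separation without the restriction on $\varepsilon$ that he asked to remove.

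The second result identifies the assumption that a hierarchy requires (see Th. 12). It concerns learners with polynomial advice. If *any* class of polynomial-size circuits is hard to learn agnostically in one round, then each additional round strictly increases the set of solvable learning tasks. The converse is immediate. In particular, if adaptivity helps anywhere, then it helps at every level.

Rounds have been studied in exact learning (Bshouty and Cleve, 1992), and Kasiviswanathan et al. (2011) separated adaptive from non-adaptive statistical queries. The closest result in form is the adaptivity hierarchy of Canonne and Gur (2017) for property testing, which concerns the number of queries. In our setting polynomially many random examples always contain enough information, so the separation has to be computational. Sections 3.1 and 3.2 and the beginning of Section 4 describe the techniques and their sources.

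### 1.2 Organization

Section 2 fixes the models and tools. Section 3 gives the construction and the first result. Section 4 reuses the construction to prove the second.

## 2. Preliminaries

Concepts take values in $\{-1,1\}$. All distributions over the domain are uniform. We write $\langle f,g\rangle=\mathbf{E}[fg]$ and $\|f\|^2=\langle f,f\rangle$. We identify $\{0,1\}^m$ with the field $\mathbb F$ of $2^m$ elements, so that addition is XOR. A representation of $\mathbb F$ can be found in time polynomial in $m$ (Shoup, 1990).

### 2.1 Learning Models

A *target* is a function $\phi:\{0,1\}^d\to[-1,1]$. The oracle $\mathrm{MEM}(\phi)$ answers each query $x$ with an independent label in $\{-1,1\}$ of mean $\phi(x)$. For Boolean $\phi$ this is the ordinary membership oracle. A *random example* is a uniform point with such a label. The error of a hypothesis $h$ is
$$\Delta(\phi,h)=(1-\langle\phi,h\rangle)/2 .$$

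An algorithm *agnostically learns* a class $\mathcal C$ to accuracy $\varepsilon$ with confidence $1-\delta$ if, for every target $\phi$, with probability at least $1-\delta$ it outputs a circuit $h$ such that $\Delta(\phi,h)\le\min_{f\in\mathcal C}\Delta(\phi,f)+\varepsilon$.

Classes are indexed by a size parameter $n$. An algorithm *weakly PAC learns* $\mathcal C$ if, for some $\gamma=1/\mathrm{poly}(n)$ and every target $f\in\mathcal C$, with probability at least $2/3$ it outputs $h$ such that $\langle f,h\rangle\ge\gamma$.

### 2.2 Rounds of Membership Queries

**Definition 1** *An algorithm uses $r$ rounds if it first draws its random examples and then submits at most $r$ batches of membership queries. Each batch is chosen in full before any of its answers is received.*

Zero rounds means learning from random examples, and one round means non-adaptive queries. Throughout, $r=r(n)\ge0$ is polynomially bounded and computable in time polynomial in $n$. By adding a clock, we may assume that an algorithm obeys its bounds on time and rounds, and outputs a circuit, whatever answers it receives.

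### 2.3 Hadamard Code

For $a,x\in\{0,1\}^m$ let $\chi_a(x)=(-1)^{\sum_i a_ix_i}$. The function $\chi_a$ is the Hadamard encoding of $a$. The Fourier coefficients of $\phi$ are $\hat\phi(a)=\langle\phi,\chi_a\rangle$, and Parseval's identity says that $\sum_a\hat\phi(a)^2=\|\phi\|^2$.

**Theorem 2 (Goldreich and Levin, 1989)** *There is a one-round algorithm $\mathtt{GL}(\theta)$ that, given $\mathrm{MEM}(\phi)$ for $\phi:\{0,1\}^m\to[-1,1]$, with probability at least $1-\delta$ returns a set containing every $a$ with $|\hat\phi(a)|\ge\theta$ and no $a$ with $|\hat\phi(a)|<\theta/2$. It runs in time polynomial in $m$, $1/\theta$ and $\log(1/\delta)$.*

We recall the standard proof, since the single round is essential here. Choose $k=\lceil\log(1+2m/\theta^2)\rceil$ random vectors. Query $v+e_i$ for each of their nonempty sums $v$ and each unit vector $e_i$. For fixed $a$ and $i$, the answers multiplied by $\chi_a(v)$ are pairwise independent with mean $\hat\phi(a)\chi_a(e_i)$. Try all guesses for the sign of $\hat\phi(a)$ and the values of $\chi_a$ on the $k$ vectors. If $|\hat\phi(a)|\ge\theta$, then by Chebyshev's inequality majority votes under the correct guess recover $a$ with probability at least $1/2$. Repeat in parallel, and filter the candidates using random examples.

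### 2.4 Pseudorandom Trees

One-way functions yield a pseudorandom generator $(G_0,G_1):\{0,1\}^n\to\{0,1\}^n\times\{0,1\}^n$ (Håstad et al., 1999). Following Goldreich et al. (1986), a key $K\in\{0,1\}^n$ labels the binary tree of depth $n$: the root has label $K$, and $K_{vb}=G_b(K_v)$.

For a node $v=v_1\cdots v_k$, let $\mathrm{Left}_K(v)$ be the list of $k$ strings whose $j$-th entry is $K_{v_1\cdots v_{j-1}0}$ if $v_j=1$, and the blank $0^n$ if $v_j=0$. Such lists are the usual constrained keys for this tree (Boneh and Waters, 2013; Kiayias et al., 2013; Boyle et al., 2014). We need two standard facts.

**Lemma 3**

1. *If the first $|v|$ bits of a node $v'$ are lexicographically smaller than $v$, then $K_{v'}$ and $\mathrm{Left}_K(v')$ are efficiently computable from $v$, $v'$ and $\mathrm{Left}_K(v)$.*
2. *Suppose that an efficient algorithm chooses $v$ and then receives $\mathrm{Left}_K(v)$ for a fresh uniform $K$. Its advantage in distinguishing $K_v$ from an independent uniform string is negligible.*

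**Proof** For the first part, let $j$ be the first position where the nodes differ. The $j$-th entry of $\mathrm{Left}_K(v)$ is the label of the ancestor of $v'$ at depth $j$. It determines $K_{v'}$ and all entries of $\mathrm{Left}_K(v')$ after the $j$-th. The $j$-th entry of that list is blank, and the earlier ones are shared with $\mathrm{Left}_K(v)$.

For the second part, replace the outputs of the generator along the path to $v$ by uniform strings, one level at a time. This shows that both distributions are indistinguishable from the one in which the challenge and all non-blank entries are independent and uniform. ■

## 3. A Hierarchy from One-Way Functions

In this section we prove the following theorem.

**Theorem 4** *Assume that one-way functions exist. For every $r=r(n)$ there is a class $\mathcal C^r$ of efficiently computable concepts on $(r+2)n^2$ variables such that*

1. *no polynomial-time algorithm weakly PAC learns $\mathcal C^r$ in $r$ rounds;*
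2. *for all $\varepsilon,\delta\in(0,1)$, the class $\mathcal C^r$ is agnostically learnable in $r+1$ rounds and in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$.*

Taking $r=n^c$ for a large constant $c$ shows that a class on $d$ variables can need $d^{1-\beta}$ rounds, for any constant $\beta>0$.

### 3.1 Background

Two natural approaches fail. A chain of pointers stored on a few points can be erased. One could instead divide the domain into large regions and let region $t$ reveal how to query region $t+1$. The adversary then replaces the first region by noise and keeps the others, and the learner must still match the concept on those. So every set of points on which the concept does noticeably well has to carry the entire chain.

We start from the function $\pi(u)\chi_{\kappa(u)}(y)$ underlying Feldman's separation, which builds on an idea of Elbaz et al. (2007). Here $\pi$ is a pseudorandom mask. The hint $\kappa(u)$ describes the function on the parts of the domain that precede $u$. Queries that share the same $u$ reveal the hint, whereas points with unrelated values of $u$ have labels that look random.

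### 3.2 Outline

We hide which points share the same $u$. For a secret $s\in\mathbb F\setminus\{0\}$, consider
$$f(z,x,y)=\chi_s(x)\,\pi(u)\,\chi_{\kappa(u)}(y),\qquad\text{where } u=sz+s^2y .$$
Varying $x$ reveals $s$ in one round. To vary $y$ while keeping $u$ fixed, one must know $s$ when choosing the queries. Learning $s$ afterwards is of no use. The encoding of $s$ multiplies the whole function, so it survives any noise that leaves a noticeable correlation with $f$. Iterating this step $r$ times gives the construction.

Under heavy noise each secret can only be list-decoded, which threatens to produce $(1/\varepsilon)^{\Omega(r)}$ candidate sequences. However, each level consists of a Fourier transform and a bijective change of variables. Hence the candidate sequences of a given length share a total weight of at most one, and we can prune as in Kushilevitz and Mansour (1993).

For the lower bound we must handle masks that are queried adaptively. Our changes of variables hash the queries into polynomially many cells, and we run a hybrid argument over the cells. Berman and Haitner (2012) use hashing into a small domain for a similar purpose.

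### 3.3 The Construction

We describe the construction for a general family of masks, since Section 4 uses a second family.

**Definition 5** *Let $m=\mathrm{poly}(n)$ and let $P\le 2^m$ be a power of two. For $u\in\mathbb F$, let $\mathrm{part}(u)\in\{0,\dots,P-1\}$ be the number given by the first $\log P$ bits of $u$. An ordered mask family assigns to each key $K$ of polynomial length two functions $\pi_K:\mathbb F\to\{-1,1\}$ and $\kappa_K:\mathbb F\to\mathbb F$, computable in polynomial time given $K$. In addition, a polynomial-time procedure computes $\pi_K(v)$ and $\kappa_K(v)$ from $u$, $\kappa_K(u)$ and $v$ whenever $\mathrm{part}(v)<\mathrm{part}(u)$.*

Write $B_K(u,y)=\pi_K(u)\chi_{\kappa_K(u)}(y)$. A point of the domain is
$$\xi=(z,x_1,\dots,x_{r+1})\in\mathbb F^{r+2}.$$
For $s=(s_1,\dots,s_r)\in(\mathbb F\setminus\{0\})^r$ define
$$u_1=z,\qquad u_{t+1}=s_tu_t+s_t^2x_{t+1}\quad(1\le t\le r).\tag{1}$$
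The value $u_t$ depends on $s$ only through $s_1,\dots,s_{t-1}$. For fixed $x_1,\dots,x_{r+1}$, the map $z\mapsto u_t$ is an efficiently invertible bijection. For any $B:\mathbb F^2\to\{-1,1\}$ let
$$f_{s,B}(\xi)=\chi_{s_1}(x_1)\cdots\chi_{s_r}(x_r)\cdot B(u_{r+1},x_{r+1}).\tag{2}$$
The *$r$-level class* of the family consists of the functions $f_{s,B_K}$ for all $s$ and $K$.

In the *tree family*, $m=n^2$, $P=2^n$ and $K\in\{0,1\}^n$. If $v$ denotes the first $n$ bits of $u$, then $\pi_K(u)$ is the first bit of $K_v$, read as a sign, and $\kappa_K(u)=\mathrm{Left}_K(v)$. By Lemma 3(1) this is an ordered mask family. We let $\mathcal C^r$ be its $r$-level class.

### 3.4 Hardness of Learning $\mathcal C^r$ in $r$ Rounds

Given a power of two $N\le 2^m$, divide $\mathbb F$ into $N$ *cells* according to the first $\log N$ bits. An algorithm with an oracle on $\mathbb F^2$ is *sparse* if it makes at most one query $(u,y)$ with $u$ in any given cell. The *coin oracle* answers every query with a fresh uniform sign. The next lemma uses no computational assumption.

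**Lemma 6** *Let $\mathtt{Alg}$ be an $r$-round algorithm over $\mathbb F^{r+2}$ that uses at most $q$ examples and queries in total. Let $\gamma\in(0,1]$, $Q=q+\lceil40/\gamma^2\rceil$ and $N\ge20(r+1)Q^2$. There is a sparse algorithm $\mathtt{Sim}$, running in time polynomial in $m$, $r$, $1/\gamma$ and the time of $\mathtt{Alg}$, with the following properties.*

1. *Suppose that $B$ is such that, for every $s$, $\mathtt{Alg}$ on target $f_{s,B}$ outputs with probability at least $2/3$ a hypothesis $h$ with $\langle f_{s,B},h\rangle\ge\gamma$. Then $\mathtt{Sim}$ with oracle $B$ accepts with probability at least $3/5$.*
2. *With the coin oracle, $\mathtt{Sim}$ accepts with probability at most $1/10$.*

**Proof** $\mathtt{Sim}$ chooses $s$ uniformly and runs $\mathtt{Alg}$ to obtain $h$. It then draws $\lceil40/\gamma^2\rceil$ uniform *test points* and accepts if the empirical correlation of $h$ with their labels is at least $\gamma/2$. All points are labeled one at a time by Equation (2), with $B(u_{r+1},x_{r+1})$ obtained as follows.

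- If the cell of $u_{r+1}$ has not been used, ask the oracle.
- If the point is a membership query and the pair $(u_{r+1},x_{r+1})$ was already asked, reuse the answer.
- In all other cases, halt and accept.

This algorithm is sparse. Early halting can only increase the acceptance probability. So, by Hoeffding's inequality, in the first case $\mathtt{Sim}$ accepts with probability at least $\frac23(1-e^{-5})>\frac35$.

For the second property, define the *$t$-name* of a point, for $1\le t\le r$, to be $(u_t,x_{t+1},\dots,x_{r+1})$. By Equation (1), points $\xi,\xi'$ with the same $t$-name have the same pair $(u_{r+1},x_{r+1})$. By Equation (2), their labels differ by the factor
$$\prod_{i\le t}\chi_{s_i}(x_i+x'_i).\tag{3}$$

Consider an *ideal experiment*, which is the same as $\mathtt{Sim}$ except that it never halts early and labels points as follows. If a query $\xi$ of round $t$ has the same $t$-name as an earlier point, it gets the label of the first such point $\xi'$ multiplied by (3). Every other point gets a fresh uniform label. The answers in round $t$ use only $s_1,\dots,s_t$. Therefore the examples and the queries of rounds $1,\dots,t$ are determined by $s_1,\dots,s_{t-1}$ and by randomness independent of $s$.

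Say that $\xi$ *collides* with an earlier point $\xi'$ if their values $u_{r+1}$ lie in the same cell, unless $\xi$ is a query of round $t$ with the same $t$-name as $\xi'$. Before the first collision, each point either is a query that repeats a name or lies in an unused cell. Both experiments use (3) in the former case and produce a fresh uniform label in the latter. Hence the ideal experiment can be coupled with $\mathtt{Sim}$ on the coin oracle so that they agree until the first collision.

We bound the probability that $\xi$ collides with $\xi'$ in the ideal experiment. If $\xi$ is an example or a test point, the probability is $1/N$. Suppose that $\xi$ is a query of round $t$. Condition on $s_1,\dots,s_{t-1}$ and on both points, and assume that their $t$-names differ. The secrets $s_t,\dots,s_r$ are still independent and uniform, and we reveal them in order. We have
$$u_{i+1}+u'_{i+1}=s_i(u_i+u'_i)+s_i^2(x_{i+1}+x'_{i+1}).\tag{4}$$

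Let $t\le i<r$. If the $i$-names differ and the $(i+1)$-names agree, then the right side of (4) is a nonzero polynomial in $s_i$ that vanishes. It has at most one nonzero root, so this happens with probability at most $1/(2^m-1)\le2/N$.

If the $r$-names differ, then for $i=r$ the right side of (4) is a nonconstant polynomial of degree at most two. It takes each value at most twice. A collision requires its first $\log N$ bits to vanish, which has probability at most $2(2^m/N)/(2^m-1)\le4/N$.

Each pair thus collides with probability at most $2(r+1)/N$, and some pair collides with probability at most $(r+1)Q^2/N\le1/20$. In the ideal experiment the test labels are fresh uniform signs, so the final test passes with probability at most $e^{-5}$. The sum of these two bounds is below $1/10$. ■

**Theorem 7** *If one-way functions exist, then no polynomial-time algorithm weakly PAC learns $\mathcal C^r$ in $r$ rounds.*

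**Proof** Apply Lemma 6 to such an algorithm, with the smallest admissible $N$. Then $N=\mathrm{poly}(n)$, and $\log N\le n$ for large $n$. Number the cells $0,\dots,N-1$. Let $\mathbb O(j)$ be the oracle that chooses a uniform key $K$, answers by $B_K$ in the cells below $j$, and answers by coin flips elsewhere.

By Lemma 6, $\mathtt{Sim}$ distinguishes $\mathbb O(N)$ from $\mathbb O(0)$ with advantage at least $1/2$. So for a uniform $j\in\{0,\dots,N-1\}$ it distinguishes $\mathbb O(j+1)$ from $\mathbb O(j)$ with advantage at least $1/(2N)$. We show that this advantage is negligible.

Let $w$ be the node of depth $\log N$ that corresponds to cell $j$. By Lemma 3(1), all answers in cells below $j$ can be computed from $\mathrm{Left}_K(w)$. Put $R=K_w$. If the first $n$ bits of $u$ are $wv$, then $\pi_K(u)$ is given by the first bit of $R_v$, and
$$\kappa_K(u)=(\mathrm{Left}_K(w),\mathrm{Left}_R(v)).$$
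Thus $\mathbb O(j+1)$ can be simulated from $\mathrm{Left}_K(w)$ and $R$. By Lemma 3(2), replacing $R$ by an independent uniform key changes the acceptance probability negligibly.

Now $R$ is used only for the one query, if any, that $\mathtt{Sim}$ makes in cell $j$. It can therefore be drawn after that query has fixed $v$. By Lemma 3(2) for the tree rooted at $R$, we can replace $R_v$ by an independent uniform string, again with negligible effect. The answer in cell $j$ is then a fresh uniform sign, so the oracle has become $\mathbb O(j)$. This is a contradiction. ■

### 3.5 Agnostic Learning of $\mathcal C^r$ in $r+1$ Rounds

**Theorem 8** *For every ordered mask family there is an algorithm $\mathtt{Peel}$ that agnostically learns its $r$-level class in $r+1$ rounds, for every $\varepsilon\in[1/P,1)$, in time polynomial in $n$, $1/\varepsilon$ and $\log(1/\delta)$. For the tree family this holds for every $\varepsilon\in(0,1)$.*

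**Proof** Let $\phi$ be the target. Let $\sigma=(\sigma_1,\dots,\sigma_t)$ be a sequence of nonzero field elements, where $0\le t\le r$. Define $u_{t+1}$ by Equation (1) with $\sigma$ in place of $s$, and put
$$\phi_\sigma(u,x_{t+1},\dots,x_{r+1})=\mathbf E\Big[\phi(\xi)\prod_{i\le t}\chi_{\sigma_i}(x_i)\ \Big|\ u_{t+1}=u,\ x_{t+1},\dots,x_{r+1}\Big].$$
The *weight* of $\sigma$ is $W(\sigma)=\|\phi_\sigma\|^2$. A query to $\mathrm{MEM}(\phi_\sigma)$ costs one query to $\mathrm{MEM}(\phi)$: choose $x_1,\dots,x_t$ uniformly, solve for $z$, and multiply the answer by the $t$ parities.

For $t<r$, write $w=(x_{t+2},\dots,x_{r+1})$ and define, for $e\in\mathbb F$,
$$\psi_\sigma(e)=\mathbf E_{u,x,w}[\phi_\sigma(u,x,w)\,\phi_\sigma(u,x+e,w)].$$
To answer a query to $\mathrm{MEM}(\psi_\sigma)$, choose $u,x,w$ uniformly and multiply two independent answers of $\mathrm{MEM}(\phi_\sigma)$. Neither simulation is adaptive.

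**Claim 9** *For $|\sigma|<r$ and $a\ne0$ we have $\widehat{\psi_\sigma}(a)=W(\sigma a)$. Moreover, $\sum_{a\ne0}W(\sigma a)\le W(\sigma)$.*

**Proof** Let $g_{u,w}(x)=\phi_\sigma(u,x,w)$. Expanding in the Fourier basis gives $\widehat{\psi_\sigma}(a)=\mathbf E_{u,w}[\widehat{g_{u,w}}(a)^2]$. For $a\neq0$ and fixed $w$, the map $u\mapsto au+a^2x_{t+2}$ is a bijection. So conditioning on $(u_{t+2},w)$ is the same as conditioning on $(u_{t+1},w)$, and
$$\phi_{\sigma a}(au+a^2x_{t+2},\,w)=\widehat{g_{u,w}}(a).$$
Squaring and averaging proves the first statement. The second follows from Parseval's identity for each $g_{u,w}$. ■

In particular, the sequences of any fixed length have total weight at most $\|\phi\|^2\le1$. For $\varepsilon\ge1/P$, $\mathtt{Peel}$ performs the following steps.

1. Let $\Lambda_0$ contain the empty sequence, and let $H$ contain the two constant functions.
2. In round $t=1,\dots,r$, run $\mathtt{GL}(\varepsilon^2)$ on $\psi_\sigma$ for all $\sigma\in\Lambda_{t-1}$ in parallel. Let $\Lambda_t$ consist of all $\sigma a$ such that $a\neq 0$ was returned for $\sigma$. If $|\Lambda_t|>2/\varepsilon^2$, stop and output a constant.
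3. Draw $\lceil(4/\varepsilon)\ln(3/\delta)\rceil$ uniform elements $u\in\mathbb F$. In round $r+1$, run $\mathtt{GL}(\varepsilon/4)$ on $\phi_\sigma(u,\cdot)$ for all these $u$ and all $\sigma\in\Lambda_r$ in parallel.
4. For each $\kappa$ returned for $(\sigma,u)$ and each $b\in\{-1,1\}$, add to $H$ the following hypothesis $h_{\sigma,u,\kappa,b}$. Given $\xi$, it computes $v=u_{r+1}$ using $\sigma$. If $\mathrm{part}(v)\ge\mathrm{part}(u)$, it outputs $b$. Otherwise it runs the procedure of Definition 5 on $(u,\kappa,v)$ and evaluates Equation (2) with $\sigma$ and the resulting mask and hint.
5. Estimate the error of every $h\in H$ to within $\varepsilon/8$ on random examples, and output the hypothesis with the lowest estimate.

The number of calls to $\mathtt{GL}$ is polynomially bounded in advance. We set the confidence parameters so that, with probability at least $1-2\delta/3$, all calls and estimates succeed. In that event every member of $\Lambda_t$ has weight at least $\varepsilon^2/2$, so the algorithm does not stop in Step 2.

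**Claim 10** *Outside a further event of probability at most $\delta/3$, the set $H$ contains a hypothesis whose error exceeds the optimum by at most $3\varepsilon/4$.*

**Proof** Let $f=f_{s,B_K}$ be an optimal concept and let $\rho=\langle\phi,f\rangle$. One of the constants has nonnegative correlation with $\phi$, which suffices if $\rho<\varepsilon$.

Assume that $\rho\ge\varepsilon$. Since $\rho=\langle\phi_s,B_K\rangle$, the Cauchy–Schwarz inequality gives $W(s)\ge\varepsilon^2$. By Claim 9 every prefix of $s$ has weight at least $\varepsilon^2$, and by induction $s\in\Lambda_r$. Define
$$\alpha(u)=\pi_K(u)\,\mathbf E_y[\phi_s(u,y)\chi_{\kappa_K(u)}(y)],\qquad Y=\{u:\alpha(u)\ge\varepsilon/4\}.$$
We have $\mathbf E[\alpha]=\rho$ and $\alpha\le1$, so $Y$ has density at least $3\varepsilon/4$. Except with probability $\delta/3$, Step 3 draws some $u^*$ among the $\lceil\varepsilon2^m/4\rceil$ lexicographically largest elements of $Y$. The call for $(s,u^*)$ then returns $\kappa^*=\kappa_K(u^*)$.

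Let $S=\{v:\mathrm{part}(v)\ge\mathrm{part}(u^*)\}$. The part containing $u^*$ has density $1/P$. The elements of $Y$ in later parts have density at most $\varepsilon/4$. On the rest of $S$ we have $\alpha<\varepsilon/4$. Hence
$$\mathbf E[\alpha\cdot 1_S]\le1/P+\varepsilon/2\le3\varepsilon/2 .$$
The hypothesis $h_{s,u^*,\kappa^*,b}$ equals $f$ wherever $u_{r+1}\notin S$. For one value of $b$, the remaining points contribute a nonnegative amount to its correlation with $\phi$. That correlation is then at least $\rho-3\varepsilon/2$, which proves the claim. ■

Step 5 loses at most another $\varepsilon/4$, so $\mathtt{Peel}$ achieves accuracy $\varepsilon$ with probability at least $1-\delta$.

It remains to treat the tree family with $\varepsilon<2^{-n}$. Replace Steps 3 and 4 by adding to $H$ the functions $f_{\sigma,B_K}$ for all $\sigma\in\Lambda_r$ and all $2^n<1/\varepsilon$ keys $K$. As in Claim 10, either a constant suffices or $s\in\Lambda_r$, in which case $H$ contains an optimal concept. ■

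Theorems 7 and 8 together prove Theorem 4.

### 3.6 Rounds Needed Only Because of Noise

**Corollary 11** *Assume that one-way functions exist. For every $r$ there is a class that is efficiently PAC learnable from uniform random examples, and is efficiently agnostically learnable in $r+1$ rounds, but not in $r$ rounds even for $\varepsilon=1/8$.*

**Proof** Pad the description $(s,K)$ of $f\in\mathcal C^r$ to a length $2^k=\mathrm{poly}(n)$. Let $f'(0,\xi)=f(\xi)$, and let $f'(1,\xi)$ be the bit of the description indexed by the first $k$ bits of $\xi$, read as a sign. Polynomially many noise-free examples reveal the whole description.

To learn agnostically, run $\mathtt{Peel}$ on the first half of the domain. On the second half, minimize the empirical error over all functions of the $k$ index bits by taking majority votes.

For the lower bound, given a target $f\in\mathcal C^r$, simulate the target $\phi$ that equals $f$ on the first half and $0$ on the second. Then $\langle\phi,f'\rangle=1/2$, so accuracy $1/8$ yields $\langle\phi,h\rangle\ge1/4$. This means that $\langle f,h(0,\cdot)\rangle\ge1/2$, which is impossible in $r$ rounds by Theorem 7. ■

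## 4. A Hierarchy from the Minimal Assumption

A *task* consists of classes $\mathcal C_n$ of functions with circuits of size $\mathrm{poly}(n)$ on $\mathrm{poly}(n)$ variables, together with an accuracy $\varepsilon(n)\ge1/\mathrm{poly}(n)$. Let $\mathsf{AGN}[r]$ be the set of tasks that can be agnostically learned with confidence $2/3$ in $r(n)$ rounds by a randomized polynomial-time algorithm with polynomial advice. The advice depends on $n$ but not on the target.

**Theorem 12** *Exactly one of the following holds.*

1. *Every task belongs to $\mathsf{AGN}[1]$.*
2. *For every $r=r(n)\ge0$, $\mathsf{AGN}[r]\subsetneq\mathsf{AGN}[r+1]$.*

Hardness of agnostic learning is a worst-case assumption, and it is not known to yield pseudorandom functions. We therefore allow arbitrary circuits as masks and let the noise supply the pseudorandomness. We show that an $r$-round learner for the resulting class distinguishes random tables from tables that correlate with a small circuit.

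Such a test is a form of *tolerant natural property*. To turn it into a learner we follow Carmosino et al. (2016, 2017), who use the generator of Nisan and Wigderson (1994), and then apply boosting, as does Karchmer (2024). We include the details because we need to verify that one round suffices. Oliveira and Santhanam (2017) prove a related dichotomy between learning and non-uniform pseudorandom functions.

### 4.1 The Construction

In the *circuit family*, $P$ is the power of two in $[4n,8n)$ and $m=Pn$. A key is a list $K=(c_0,\dots,c_{P-1})$ of $n$-bit strings. Each is read as the padded description of a circuit with at most $n$ inputs, and malformed strings denote the constant $1$.

For $u$ in part $j$, let $\pi_K(u)$ be the value of $c_j$ on the bits of $u$ that follow the first $\log P$, using as many bits as $c_j$ has inputs. Let
$$\kappa_K(u)=(c_0,\dots,c_{j-1},0^n,\dots,0^n).$$
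This is Feldman's arrangement of keys, and it is an ordered mask family. Let $\mathcal T^r$ be the task of learning its $r$-level class to accuracy $1/(4n)$. By Theorem 8, $\mathcal T^r\in\mathsf{AGN}[r+1]$.

### 4.2 From an $r$-Round Learner to a Test

Call a table $\tau:\{0,1\}^\ell\to\{-1,1\}$ *structured* if $\langle\tau,c\rangle\ge1/n$ for some $\ell$-input circuit $c$ with an $n$-bit description. We call $c$ a *witness* for $\tau$.

**Lemma 13** *Suppose that $\mathcal T^r\in\mathsf{AGN}[r]$. For all large $n$ there are a length $L=2^\ell$ with $32n^3\le L\le\mathrm{poly}(n)$ and a randomized circuit $T$ of size $\mathrm{poly}(n)$ with the following property. If $p_0$ is the probability that $T$ accepts a uniform table of length $L$, then $T$ accepts every structured table with probability at least $p_0+1/(16n)$.*

**Proof** Apply Lemma 6 to the learner, with $\gamma=1/(2n)$ and $N=PL$, for a sufficiently large polynomial $L$ that is a power of two. A cell is then a pair $(j,i)$, where $j$ is a part and $i\in\{0,1\}^\ell$.

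Consider a sequence $(\tau_0,c_0),\dots,(\tau_{k-1},c_{k-1})$ of $k\le P$ structured tables with witnesses. It defines an oracle as follows. A query $(u,y)$ with $u$ in cell $(j,i)$ receives the answer
$$\tau_j(i)\cdot\chi_{(c_0,\dots,c_{j-1},0^n,\dots,0^n)}(y)\tag{5}$$
if $j<k$, and a coin flip otherwise. The *value* of the sequence is the probability that $\mathtt{Sim}$ accepts with this oracle.

The empty sequence has value at most $1/10$. A sequence of length $P$ defines a function $B$ and a key $K=(c_0,\dots,c_{P-1})$. Since $u_{r+1}$ is uniform, for every $s$ we have
$$\langle f_{s,B},f_{s,B_K}\rangle=\frac1P\sum_j\langle\tau_j,c_j\rangle\ge\frac1n .$$
On target $f_{s,B}$ the learner therefore achieves correlation at least $1/n-2/(4n)=\gamma$, with probability at least $2/3$. So every sequence of length $P$ has value at least $3/5$.

Build a sequence greedily, each time appending a pair that *minimizes* the value. At some step, say the one that fills part $j$, the value rises by at least $1/(2P)\ge1/(16n)$. By minimality, every pair that could be appended at this step raises the value at least that much.

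Hardwire the learner's advice and the pairs chosen before this step. On input $\tau$, the circuit $T$ runs $\mathtt{Sim}$ with $\tau$ in part $j$ and coin flips in later parts. It needs no witness for $\tau$, because the answers (5) in parts $0,\dots,j$ do not involve $c_j$. Finally, $\mathtt{Sim}$ is sparse, so a uniform $\tau$ makes the answers in part $j$ independent coin flips. Hence $p_0$ is the value before this step, and the lemma follows. ■

### 4.3 From the Test to Learning in One Round

Assume the conclusion of Lemma 13. Fix an arbitrary task with size parameter $k$, class $\mathcal C_k$ over $\{0,1\}^d$, and accuracy $\varepsilon$.

**Lemma 14** *For all large $k$ there are $n$ with $4/\varepsilon\le n\le\mathrm{poly}(k)$, a number $\eta$ with $1/\mathrm{poly}(k)\le\eta\le1/n$, and a polynomial-time algorithm with advice that has the following properties.*

1. *Its query points depend only on its coin flips.*
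2. *If $\langle\phi,c\rangle\ge2/n$ for some $c\in\mathcal C_k$, then with probability at least $\eta$ it outputs $h$ with $\langle\phi,h\rangle\ge\eta$.*

**Proof** Fix a prime $p\in[d,2d]$. For $i\in\{0,1\}^\ell$ let $R_i(a)=\sum_{t=1}^{\ell}i_ta^{t-1}\bmod p$. For a $d\times p$ array of bits $w$, let $w^i\in\{0,1\}^d$ list the entries in positions $(a,R_i(a))$ for $0\le a<d$. For $i\ne i'$, the strings $w^i$ and $w^{i'}$ use fewer than $\ell$ common positions. Given a binary $d\times\ell$ matrix $M$ and $b\in\{0,1\}^d$, put
$$x_i=w^i+Mi+b\pmod 2 .$$
Choose $w$, $M$ and $b$ uniformly. The affine shift, a device in the style of Impagliazzo and Wigderson (1997), makes the points $x_i$ uniform and pairwise independent.

For fixed $w,M,b$, any $c\in\mathcal C_k$ and any $\ell\le k$, the function $i\mapsto c(x_i)$ has a circuit of size $\mathrm{poly}(k)$. Choose a power of two $n=\mathrm{poly}(k)$ that is at least $k$, at least $4/\varepsilon$, and at least the description length of all these circuits. Take $L=2^\ell$ and $T$ from Lemma 13. Then $\ell=O(\log k)$, so indeed $\ell\le k$ for large $k$. Set $\eta=1/(32nL)$.

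Suppose that $\langle\phi,c\rangle\ge2/n$, and let $\tau(i)$ be an independent answer of $\mathrm{MEM}(\phi)$ at $x_i$. The variables $\tau(i)c(x_i)$ are pairwise independent with mean at least $2/n$. By Chebyshev's inequality, $\tau$ is structured except with probability $n^2/L\le1/(32n)$. Thus $T$ accepts $\tau$ with probability at least $p_0+1/(32n)$.

We now apply the argument of Yao (1982). Identify the indices with $0,\dots,L-1$. Let $p_j$ be the probability that $T$ accepts when the entries below $j$ come from $\tau$ and the others are uniform. Choose $j\in\{0,\dots,L-1\}$ uniformly and run $T$ on such a table. Let $\zeta$ be its uniform entry in position $j$. Put $Z=\zeta$ if $T$ accepts and $Z=-\zeta$ otherwise. For fixed $j$, the acceptance probability is $p_{j+1}$ given $\zeta=\tau(j)$, and is $2p_j-p_{j+1}$ given $\zeta=-\tau(j)$. Therefore
$$\mathbf E[Z\,\tau(j)]=2\,\mathbf E_j[p_{j+1}-p_j]=\frac{2(p_L-p_0)}L\ge2\eta .$$

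The algorithm draws $j$, $M$, $b$, the uniform table entries, the coins of $T$, and all bits of $w$ outside $w^j$. For each $i<j$, the point $x_i$ depends on fewer than $\ell$ of the remaining bits. The algorithm makes a separate query to $x_i$ for each $i<j$ and each setting of those bits. These are at most $L^2$ queries, all determined by coin flips.

On input $x$, the hypothesis $h$ sets $w^j=x+Mj+b$, so that $x_j=x$. It looks up the stored labels of the points $x_i$ for $i<j$ and outputs $Z$. For a random example $(x,y)$, the pair $(h(x),y)$ is distributed as $(Z,\tau(j))$. Hence $\mathbf E\langle\phi,h\rangle\ge2\eta$. Since $\langle\phi,h\rangle\le1$, it is at least $\eta$ with probability at least $\eta$. ■

**Proof of Theorem 12** The two statements are incompatible. Suppose that the second fails for some $r$. Then $\mathcal T^r\in\mathsf{AGN}[r]$, so Lemma 14 applies to every task. We boost its weak learner by relabeling (Kalai and Kanade, 2009; Feldman, 2010).

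Maintain a function $g$ with values in $[-1,1]$, initially $0$, and let $\phi'=(\phi-g)/2$. A label $y$ for $\phi$ at $x$ yields a label for $\phi'$ at the same point: output a random sign of mean $(y-g(x))/2$. Let $J=\eta^{-2}+1$. Repeat the following stage at most $J$ times, using fresh queries and examples.

1. Run the weak learner on $\phi'$ independently $\lceil\eta^{-1}\ln(6J)\rceil$ times. The candidates are its outputs and $-\mathrm{sign}(g)$, where $\mathrm{sign}(0)=1$.
2. Estimate $\langle\phi',h\rangle$ to within $\eta/4$ for all candidates $h$, with failure probability at most $1/(6J)$.
3. If some candidate $h$ has an estimate of at least $3\eta/4$, replace $g$ by $g+\eta h$ truncated to $[-1,1]$. Otherwise output $\mathrm{sign}(g)$.

With probability at least $2/3$, all estimates are accurate, and in every stage where some $c\in\mathcal C_k$ has $\langle\phi',c\rangle\ge2/n$, some candidate has correlation at least $\eta$ with $\phi'$. Assume that this happens.

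An update has $\langle\phi-g,h\rangle\ge\eta$, and truncation cannot increase the distance to $\phi$. So each update decreases $\|\phi-g\|^2$ by at least $2\eta^2-\eta^2=\eta^2$. This quantity starts at no more than $1$, so the algorithm produces an output within $J$ stages.

In the last stage every candidate has correlation below $\eta$ with $\phi'$. Hence $\langle\phi',c\rangle<2/n$ for all $c\in\mathcal C_k$, and $\langle\phi',\mathrm{sign}(g)\rangle>-\eta$. Since $\phi=g+2\phi'$,
$$\langle\phi,c\rangle\le\mathbf E|g|+4/n\qquad\text{and}\qquad\langle\phi,\mathrm{sign}(g)\rangle\ge\mathbf E|g|-2\eta .$$
The error of the output therefore exceeds the optimum by at most $2/n+\eta\le\varepsilon$. The successive functions $g$ can be evaluated in order, so the running time and the size of the output are polynomial.

Finally, the weak learner's query points do not depend on its target. We can therefore draw the coins for all stages in advance and submit all the queries in one batch. The finitely many small values of $k$ are handled by empirical error minimization. Thus every task belongs to $\mathsf{AGN}[1]$. ■

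## 5. Discussion

Tolerance to adversarial noise does not make interaction redundant. The answers of one round can tell the learner how the points of the next round should be *related to each other*. Such a relation can be spread over the whole domain, so that noise cannot remove it without also removing the correlation with the concept.

Our classes are built for the purpose of the separation. It would be interesting to find a natural class that needs two rounds. Theorem 12 uses advice to store the greedily chosen tables, and we do not know whether it holds for uniform algorithms.

## References

I. Berman and I. Haitner. From non-adaptive to adaptive pseudorandom functions. In *Proceedings of TCC*, 2012.

D. Boneh and B. Waters. Constrained pseudorandom functions and their applications. In *Proceedings of ASIACRYPT*, 2013.

E. Boyle, S. Goldwasser, and I. Ivan. Functional signatures and pseudorandom functions. In *Proceedings of PKC*, 2014.

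N. Bshouty and R. Cleve. On the exact learning of formulas in parallel. In *Proceedings of FOCS*, 1992.

C. Canonne and T. Gur. An adaptivity hierarchy theorem for property testing. In *Proceedings of CCC*, 2017.

M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *Proceedings of CCC*, 2016.

M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Agnostic learning from tolerant natural proofs. In *Proceedings of APPROX/RANDOM*, 2017.

I. Diakonikolas, D. Kane, V. Kontonis, C. Tzamos, and N. Zarifis. Agnostically learning multi-index models with queries. In *Proceedings of FOCS*, 2024.

A. Elbaz, H. Lee, R. Servedio, and A. Wan. Separating models of learning from correlated and uncorrelated data. *Journal of Machine Learning Research*, 8:277–290, 2007.

V. Feldman. Attribute efficient and non-adaptive learning of parities and DNF expressions. *Journal of Machine Learning Research*, 8:1431–1460, 2007.

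V. Feldman. On the power of membership queries in agnostic learning. *Journal of Machine Learning Research*, 10:163–182, 2009.

V. Feldman. Distribution-specific agnostic boosting. In *Proceedings of ICS*, 2010.

A. Gheorghiu. Efficient agnostic learning of DNFs with queries. arXiv:2612.45248, 2027.

O. Goldreich, S. Goldwasser, and S. Micali. How to construct random functions. *Journal of the ACM*, 33(4):792–807, 1986.

O. Goldreich and L. Levin. A hard-core predicate for all one-way functions. In *Proceedings of STOC*, 1989.

P. Gopalan, A. Kalai, and A. Klivans. Agnostically learning decision trees. In *Proceedings of STOC*, 2008.

J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4):1364–1396, 1999.

D. Haussler. Decision theoretic generalizations of the PAC model for neural net and other learning applications. *Information and Computation*, 100(1):78–150, 1992.

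R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In *Proceedings of STOC*, 1997.

A. Kalai and V. Kanade. Potential-based agnostic boosting. In *Proceedings of NIPS*, 2009.

A. Karchmer. Agnostic membership query learning with nontrivial savings: New results and techniques. In *Proceedings of ALT*, 2024.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 40(3):793–826, 2011.

M. Kearns, R. Schapire, and L. Sellie. Toward efficient agnostic learning. *Machine Learning*, 17(2-3):115–141, 1994.

A. Kiayias, S. Papadopoulos, N. Triandopoulos, and T. Zacharias. Delegatable pseudorandom functions and applications. In *Proceedings of CCS*, 2013.

E. Kushilevitz and Y. Mansour. Learning decision trees using the Fourier spectrum. *SIAM Journal on Computing*, 22(6):1331–1348, 1993.

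J. Lange and M. Qiao. Limitations of membership queries in testable learning. In *Proceedings of ITCS*, 2026.

N. Nisan and A. Wigderson. Hardness vs randomness. *Journal of Computer and System Sciences*, 49(2):149–167, 1994.

I. Oliveira and R. Santhanam. Conspiracies between learning algorithms, circuit lower bounds, and pseudorandomness. In *Proceedings of CCC*, 2017.

V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54:435–447, 1990.

A. Yao. Theory and applications of trapdoor functions. In *Proceedings of FOCS*, 1982.
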